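# Facets of the random knapsack polytope beyond lifted and partition covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many facets of the binary knapsack polytope come from cover-based inequalities when the $n$ weights are independent random variables in $[0,1]$ with bounded densities. We show that, with high probability and for every capacity of at least one, only $2^{O(n)}$ facets have two equal coefficients or have integer coefficients bounded by a fixed polynomial in $n$. These include all facets given by lifted cover inequalities and by the $q$-partition cover inequalities of Anand, Jayaswal and Srirangacharyulu. Next, let the capacity, or the surplus of the set of all items, be a prescribed number $\kappa$ between $(\ln n)^{22}$ and half the expected total weight. We show that the polytope then has $\kappa^{\Theta(n)}$ facets with high probability. In this range, all but a superexponentially small fraction of the facets have pairwise distinct coefficients, need integers larger than $\exp(\sqrt{\kappa}/(\ln n)^{11})$, and nearly coincide with the knapsack constraint.

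**Keywords:** Knapsack polytope, Facets, Lifted cover inequalities, Non-minimal cover, Random weights, Integer programming

## 1 Introduction

A binary knapsack set records which selections of weighted items stay within a capacity, and the knapsack polytope (KP) is its convex hull. Every row of a binary program yields such a set after complementing variables. Valid inequalities (VIs) for KP therefore serve as general-purpose cutting planes.

The best-known VIs are cover inequalities (CIs) and their liftings (Balas, 1975; Wolsey, 1975; Balas and Zemel, 1978), along with $(1,k)$-configuration inequalities (Padberg, 1980). Hojny et al. (2020) survey these and other classes. Recently, Anand et al. (n.d.) partitioned non-minimal covers to obtain $q$-partition cover inequalities (qPCIs) for $q\le6$. In a 15-item knapsack from a fixed-charge transportation problem, they found that all 29 nontrivial facets are CIs or qPCIs. This raises the question of how much of a typical KP these classes describe, and how large $q$ must be to describe the rest.

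Known negative results concern specially constructed weights. Recognizing facets is $\mathsf{D}^p$-complete (Chen and Zhu, 2022), and some knapsack polytopes have no small extended formulation (Pokutta and Van Vyve, 2013). Random knapsacks, in contrast, can be solved in expected polynomial time (Beier and Vöcking, 2004). We know of no published estimate of the share of their facets that comes from covers.

Facet counts are better understood for general 0/1 polytopes. Building on Dyer et al. (1992), Bárány and Pór (2001) obtained superexponentially many facets by sampling vertices independently. Gatzouras et al. (2005) and Friedland (2026) improved this approach, reaching $(cn)^{n/2}$ facets. Castillo and Ferroni (2026) constructed examples with nearly $n!$ facets. The sampling arguments do not apply directly to KP, whose exponentially many vertices are determined by only $n$ random numbers.

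In this paper, we answer the question for independent weights in $[0,1]$ with bounded densities. Our main result, Theorem 1, shows that with high probability only $2^{O(n)}$ facets are lifted CIs or have $q$ bounded by a fixed polynomial in $n$. Theorem 2 counts all facets when the capacity, or the surplus of the set of all items, is a prescribed number $\kappa$ between 1 and half the expected total weight. With high probability, the count lies between $(\kappa/(\ln n)^{20})^{n/2}$ and $(O(\kappa))^n$. Hence, for $\kappa\ge(\ln n)^{22}$, lifted CIs and qPCIs give a vanishing fraction of the facets. Almost every facet then needs $q>\exp(\sqrt\kappa/(\ln n)^{11})$ and barely cuts into the linear relaxation.

Section 2 bounds the number of cover-based facets. Section 3 counts all facets and compares the two numbers. Section 4 concludes.

## 2 Facets based on Covers for Random Weights

Let $N=\{1,\dots,n\}$, $\mathbb B=\{0,1\}$, and

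$$P=\{y\in[0,1]^n: a\cdot y\le b\},\qquad KP=Conv(P\cap\mathbb B^n).$$

Throughout, the weights $a_i$ are independent random variables in $[0,1]$ with densities at most a fixed number $\phi$. We take $b\ge1$, so KP is full-dimensional. A set $C\subseteq N$ is a cover if its surplus $\sum_{i\in C}a_i-b$ is positive. We use the following notation.

| Symbol | Meaning |
|---|---|
| $w(U)$ | $\sum_{i\in U}w_i$ |
| $\gamma_U$ | $\lvert U\rvert/n$ |
| $L$ | $\ln n$ |
| $vol$ | Lebesgue measure |
| $c,K$ | small and large positive constants that depend only on $\phi$ |
| w.h.p. | with probability tending to 1 as $n\to\infty$ |

Constants without a subscript may change from line to line, and $n$ is always sufficiently large.

A facet is nontrivial if it is not defined by $y_i\ge0$ or $y_i\le1$. Each nontrivial facet has a unique form $w\cdot y\le w_0$ in which the $w_i$ are nonnegative integers with greatest common divisor 1. We call $q=w(N)-w_0$ its *level*.

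**Proposition 1.** *A nontrivial facet of level $q$ has the form*

$$\sum_{j=1}^q j\sum_{i\in C_j}y_i\le\sum_{j=1}^q j|C_j|-q,\tag{1}$$

*where the sets $C_1,\dots,C_q$, some possibly empty, partition a cover.*

*Proof.* For each $i$, some binding point has $y_i=0$. Hence $w_0\le w(N)-w_i$, that is, $w_i\le q$. Put $C_j=\{i:w_i=j\}$. The incidence vector of $\bigcup_jC_j$ violates (1), so this set is a cover. □

**Remark 1.** Inequality (1) has the shape of a qPCI. The following facets have two equal coefficients:

(a) any facet of level at most $n-2$, by the pigeonhole principle;

(b) any lifting of a CI on at least two items, because lifting keeps the coefficients of those items. The cover may be minimal or not, and the lifting may be sequential or simultaneous, with or without down-lifting.

**Example 1.** For weights proportional to $(12,11,10,8,7,4,3,2)$ and capacity 45 on the same scale, Anand et al. (n.d.) obtain the facet $3y_1+2(y_2+y_3+y_4)+y_5+\dots+y_8\le10$. Its level is $13-10=3$.

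We first show that every large set of items can match a target weight very accurately. Lueker (1998) proved a result of this kind for one fixed set, whereas we need all sets at once.

Call $U\subseteq N$ *mixing* if, for every real $\xi\in[1,e^{|U|}]$, at least half of the items $i\in U$ have $\xi a_i$ at distance at least $c_0\gamma_U$ from $2\pi\mathbb Z$. Taking $\xi=1$, at least half of the items of a mixing set weigh at least $c_0\gamma_U$. In particular,

$$a(U)\ge c_0|U|^2/(2n).\tag{2}$$

**Proposition 2.** *For a small enough constant $c_0$, the following hold w.h.p.:*

*(a) Every $U$ with $|U|\ge\sqrt n$ is mixing.*

*(b) For every integer $r\ge1$ and every $U$ with $|U|\ge8rn^{1/4}$, the real numbers within $n^{-r/4}$ of the weight of an $r$-element subset of $U$ have measure at least $(c\gamma_U)^{4r}$.*

*(c) The numbers $0,a_1,\dots,a_n$ are at least $n^{-3}$ apart, and $\prod_ia_i\ge c^n$. Further, $|ka_1-la_2|\ge n^{-1}\max(k,l)^{-3}$ for all positive integers $k,l$.*

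*Proof.* Write $u=|U|$ and $\gamma=u/n$.

(a) For $\xi\ge1$ and $\delta\le1$, the number $\xi a_i$ lies within $\delta$ of $2\pi\mathbb Z$ with probability at most $5\phi\delta$. Cover $[1,e^u]$ by a grid of spacing $c_0\gamma$, which has at most $e^{2u}$ points. If a set of size $u$ is not mixing, then at some grid point $v=\lceil u/2\rceil$ items lie within $2c_0\gamma$ of $2\pi\mathbb Z$. This has probability at most

$$e^{2u}\binom nv(10\phi c_0\gamma)^v\le e^{2u}(20e\phi c_0)^{u/2}\le e^{-u}.$$

Summing over $u\ge\sqrt n$ proves (a).

(b) Choose $r$ disjoint blocks in $U$, each of size $v=\lfloor u/r\rfloor\ge u/(2r)\ge4n^{1/4}$. Let $\delta=(\gamma/e^3)^{4r}/(8\phi)$ and $A_0=[0,n^{-r/4}]$. Let $A_j$ be the union of the translates $A_{j-1}+a_i$ over the items of block $j$.

Reveal the weights one at a time. Call an item *wasted* if the union of the earlier translates in its block has measure below $\delta$ and covers more than half of its own translate. When that union has measure below $\delta$, the expected overlap is at most $\phi\delta\,vol(A_{j-1})$. Hence each item is wasted with conditional probability at most $2\phi\delta$.

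At least half of a given block is therefore wasted with probability at most $(8\phi\delta)^{v/2}\le(\gamma/e^3)^u$. There are at most $(e/\gamma)^u$ sets of size $u$, so w.h.p. this happens for no $U$, $r$ and block. Then $vol(A_j)\ge\min\{\delta,n^{1/4}vol(A_{j-1})\}$ for all $j$, and $vol(A_r)\ge\delta$.

(c) The first and third claims follow from union bounds. The second follows from $\mathbb E[a_i^{-1/2}]\le2\phi$, independence and Markov's inequality. □

The next proposition is a Fourier expansion estimate in the spirit of Alon and Roichman (1994).

**Proposition 3.** *There is a constant $K_1$ with the following property. Let $U$ be mixing, $\Lambda\ge1$, and $K_1\Lambda\gamma_U^{-3}\le T\le\gamma_U^2n/K_1$. Let $A\subseteq[-10,10]$ and $B\subseteq[T-10,T+10]$ be measurable, with $vol(A)vol(B)\ge e^{-\Lambda}$. Then some $v\in A$, $t\in B$ and $R\subseteq U$ satisfy $|v+a(R)-t|\le e^{-|U|/2}$.*

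*Proof.* Let $\gamma=\gamma_U$ and $\varepsilon=e^{-|U|/2}$. Put each item of $U$ in $R$ independently with probability $\theta=T/a(U)$, which is at most $1/2$ by (2). Since $\theta|U|\ge T$ and $U$ is mixing, the variance $V$ of $a(R)$ lies in $[c\gamma^2T,T]$.

Let $g$ be the density of $a(R)$ plus an independent uniform variable on $[-\varepsilon,\varepsilon]$. Its characteristic function satisfies

$$|\hat g(\xi)|\le\min\Big\{1,\frac1{\varepsilon|\xi|}\Big\}\exp\Big(-\theta(1-\theta)\sum_{i\in U}(1-\cos\xi a_i)\Big).\tag{3}$$

Hence $|\hat g(\xi)|\le e^{-c\gamma^2T}$ for $|\xi|\ge1$. Here we use the mixing property up to $e^{|U|}$ and the first factor of (3) beyond it.

For $|\xi|\le1$, (3) gives $|\hat g(\xi)|\le e^{-V\xi^2/3}$. Near zero, Taylor expansion gives

$$\hat g(\xi)=\exp\big(\mathrm i\xi T-V\xi^2/2+O(V|\xi|^3+\xi^2)\big).$$

Let $g_0(x)=\frac1{2\pi}\int_{-1}^1\hat g(\xi)e^{-\mathrm i\xi x}d\xi$. After rescaling $\xi$ by $\sqrt V$, dominated convergence shows that $\sqrt Vg_0(x)\to1/\sqrt{2\pi}$ as $V\to\infty$, uniformly for $|x-T|\le20$. Since $V\ge cK_1$, a large $K_1$ ensures $g_0(x)\ge1/(3\sqrt T)$ on this interval.

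Applying Parseval's identity and the Cauchy–Schwarz inequality to $g-g_0$ yields

$$\int_A\int_Bg(t-v)\,dt\,dv\ge\frac{vol(A)vol(B)}{3\sqrt T}-e^{-c\gamma^2T}\sqrt{vol(A)vol(B)}.$$

The right-hand side is positive if $c\gamma^2T>\Lambda/2+\ln(3\sqrt T)$. This holds for large $K_1$, because $\gamma^2T\ge K_1\Lambda/\gamma$ and hence $T\le(\gamma^2T)^3$. So $g(t-v)>0$ for some $v\in A$ and $t\in B$. □

**Proposition 4.** *Assume the conclusions of Proposition 2. There is a constant $K_2$ such that, for every integer $1\le h\le\sqrt n$, every nonempty $U$, and every $T$ with $K_2h\gamma_U^{-4}\le T\le\gamma_U^2n/K_2$, some $R\subseteq U$ satisfies $|a(R)-T|\le n^{-11h}$.*

*Proof.* The bounds on $T$ give $h\gamma_U^{-6}\le n$. Hence $|U|\ge n^{5/6}$ and $|U|\ge hn^{5/12}$. Take three disjoint parts of $U$ of size $\lfloor|U|/3\rfloor$, and let $r=48h$.

Proposition 2(b), applied to the first two parts, gives sets $A_1,A_2\subseteq[-1,r+1]$. Choose integers $t_1,t_2\in[0,r]$ such that $A_j'=(A_j-t_j)\cap[-1,1]$ has measure at least $vol(A_j)/(r+1)$. Then $vol(A_1')vol(A_2')\ge e^{-Kh/\gamma_U}$.

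For large $K_2$, Proposition 3 applies to the third part with target $T'=T-t_1-t_2$, $A=A_1'$ and $B=T'-A_2'$. Joining the three resulting subsets gives a weight within $3n^{-12h}$ of $T$. □

Call $z\in[0,1]^n$ *$\varepsilon$-balanced* if it is a convex combination of binary points $x$ with $|a\cdot(x-z)|\le\varepsilon$. Such a point belongs to KP whenever $a\cdot z\le b-\varepsilon$.

By the separation theorem, $z$ is $\varepsilon$-balanced if every objective vector can be written as $\tau a+u$ in such a way that some binary $x$ satisfies

$$u\cdot(x-z)\ge0,\qquad\tau\,a\cdot(x-z)\ge0,\qquad|a\cdot(x-z)|\le\varepsilon.\tag{4}$$

To obtain (4), we free some weight and refill it with items that have $u_i\ge0$.

**Proposition 5.** *Assume Proposition 2(a), and let $c_1=c_0/18$. Let $S\subseteq N$ have size $m\ge3\sqrt n$, let $z\in[\rho,1/2]^S$, and let $0\le T\le c_1\rho m^2/n$. Every vector in $\mathbb R^S$ can be written as $\tau a+u$ so that, for some $x\in\mathbb B^S$ and $U\subseteq S$:*

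*(a) $|U|=\lceil m/5\rceil$, and $x_i=0$ and $u_i\ge0$ for all $i\in U$;*

*(b) $u\cdot(x-z)\ge0$ and $|a\cdot(z-x)-T|\le2$, with inner products taken over $S$.*

*Proof.* Sort the items by the ratio of the given vector to $a$. Let $S^+$ contain the $\lceil m/2\rceil$ largest ratios, and let $\tau$ be the smallest of these. Then $u\ge0$ on $S^+$ and $u\le0$ on $S^-=S\setminus S^+$.

By (2), $\rho\,a(S^-)\ge T$. We can therefore decrease $z$ on $S^-$ to a point $z'\ge0$ with $a\cdot z'=a\cdot z-T$ and $u\cdot z'\ge u\cdot z$. Maximize $u$ over

$$\{v\in[0,1]^S:a\cdot v=a\cdot z',\ v(S^+)=z'(S^+)\}.$$

An optimal vertex has at most two fractional coordinates. Rounding them in the direction of $u$ gives a point $x$ satisfying (b). It has at least $|S^+|/2-2\ge\lceil m/5\rceil$ zeros in $S^+$, from which we choose $U$. □

**Theorem 1.** *W.h.p., the following holds for every capacity $b\ge1$ and every integer $1\le h\le\sqrt n$. All but at most $(Kh)^n$ nontrivial facets $w\cdot y\le w_0$ of KP satisfy:*

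*(a) the coefficients $w_1,\dots,w_n$ are positive and pairwise distinct;*

*(b) the level satisfies $q\ge\max_iw_i>n^h$;*

*(c) if the facet is scaled to $\hat w\cdot y\le\hat w_0$ with $\hat w(N)=a(N)$, then $\|\hat w-a\|_\infty\le n^{-8h}$, and no point of $P$ violates it by more than $n^{-6h}$.*

*Proof.* Assume the conclusions of Proposition 2. In each nontrivial facet, choose a simplex spanned by $n$ affinely independent vertices, and let $z$ be its centroid. No coordinate is constant on these vertices, so $\bar z_i=\min\{z_i,1-z_i\}\ge1/n$. Let $K_3$ be a large constant. We distinguish two cases.

**Case 1: For every integer $j\ge1$, at most $2^{-j}n$ items have $\bar z_i>K_3h64^j/n$.**

We count these facets by volume. Let $d_i$ be the least $j\ge1$ with $\bar z_i\le K_3h64^j/n$, and put $\beta_i=K_3h64^{d_i}$. Then $\sum_id_i\le2n$, so there are at most $4^n$ possible vectors $d$.

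Fix $d$, a binary point $y^0$ nearest to $z$, and an item $l$ with $w_l>0$. Delete coordinate $l$. The simplices of the corresponding facets project to lattice simplices with disjoint interiors, each of volume at least $1/(n-1)!$.

The function $\sum_{i\ne l}|y_i-y_i^0|/\beta_i$ is affine and nonnegative on the cube, and it is at most 1 at each centroid. By Markov's inequality, at least half of each projected simplex lies in the region where it is at most 2. That region has volume at most $\prod_{i\ne l}(2\beta_i)/(n-1)!$. The number of facets in Case 1 is therefore at most

$$4^n\cdot2^n\cdot n\cdot2(2K_3h)^n64^{2n}\le(Kh)^n.$$

**Case 2: For some $\gamma=2^{-j}$, more than $\gamma n$ items have $\bar z_i>2\rho$, where $\rho=K_3h\gamma^{-6}/(2n)$.**

Here $K_3h\gamma^{-6}\le n$, and hence $\gamma n\ge n^{5/6}$. Let $\varepsilon=n^{-10h}$. We first show that every $z'$ with $\|z'-z\|_\infty\le1/(2n)$ is $\varepsilon$-balanced.

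Replacing $z'$ by $\mathbf 1-z'$ does not affect this property. So we may assume that $z_i'\in[\rho,1/2]$ on a set $S$ of $\lceil\gamma n/2\rceil$ items. Given an objective vector, apply Proposition 5 on $S$ with $T=10^4K_2h\gamma^{-4}+4$, which is allowed for large $K_3$. Use the resulting $\tau$ to write the whole objective as $\tau a+u$.

Outside $S$, maximize $u$ over the fractional points that have the same weight as $z'$ there. An optimal vertex has at most one fractional coordinate, which we round in the direction of $u$. Together, these steps give a binary $x$ with $u\cdot(x-z')\ge0$ and $t_0=a\cdot(z'-x)\in[T-3,T+3]$.

The set $U$ from Proposition 5 has $\gamma_U\ge\gamma/10$, and $\gamma^2n\ge K_3h\gamma^{-4}$. Hence Proposition 4 applies to $U$ and both targets $t_0\pm n^{-11h}$. Use the plus sign if $\tau\ge0$ and the minus sign otherwise, and add the resulting subset to $x$. This gives (4), so $z'$ is $\varepsilon$-balanced.

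Now, for items $i\ne l$, take

$$z'=z+\frac{a_le_i-a_ie_l}{4n}-\frac{\varepsilon}{a(N)}\mathbf 1,$$

where $e_i$ is a unit vector. Since $a(N)\ge4$ by (2), this point is within $1/(2n)$ of $z$. Also $a\cdot z'\le b-\varepsilon$, so $z'\in KP$ and $\hat w\cdot z'\le\hat w\cdot z$. Using both orders of $i$ and $l$, we get $|a_l\hat w_i-a_i\hat w_l|\le4n\varepsilon$. Summing over $l$ gives

$$|\hat w_i-a_i|\le4n^2\varepsilon/a(N)\le n^{-8h}.$$

Further, $a\cdot z\ge b-\varepsilon$, since otherwise a neighborhood of $z$ would lie in KP. Hence every $y\in P$ satisfies $\hat w\cdot(y-z)\le\varepsilon+n^{1-8h}\le n^{-6h}$. This proves (c), and (a) follows from Proposition 2(c).

Finally, let $\omega=\max(w_1,w_2)$. Since $w_2\hat w_1=w_1\hat w_2$, Proposition 2(c) gives

$$n^{-1}\omega^{-3}\le|w_2a_1-w_1a_2|\le2\omega n^{-8h}.$$

Thus $\omega>n^h$, and (b) follows from Proposition 1. □

**Remark 2.** With $h=1$, the exceptional set has at most $K^n$ facets and contains every facet listed in Remark 1. Allowing $q$ to grow like any fixed power of $n$ changes only the constant $K$ in this bound.

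## 3 Total Number of Facets

Let $\kappa$ be a deterministic number with $1\le\kappa\le\frac12\mathbb E[a(N)]$, and assume that

$$b=\kappa\qquad\text{or}\qquad b=a(N)-\kappa.\tag{5}$$

In the second case, $\kappa$ is the surplus of the cover $N$, and $b\ge1$ w.h.p.

As in Dyer et al. (1992) and Bárány and Pór (2001), we compare the boundary of the polytope with a curved surface defined by entropy. Sections 3.1 and 3.2 supply a substitute for their independent vertices, and Section 3.3 gives the count.

In the first two subsections, assume $\kappa\ge L^{20}$. Let $S$ consist of the last $m=\lceil n/L\rceil$ items, and let $M=N\setminus S$ and $n'=n-m$. Put

$$k=\kappa/L^3,\qquad p=k/n,\qquad D=[p,(1+L^{-2})p]^M,\qquad\rho=L^{11}/n,\qquad T=L^8.$$

Thus $L^{17}\le k\le n/L^3$. For $z\in(0,1)^M$, let $\mu_z$ be the product distribution on $\mathbb B^M$ with mean $z$. Its entropy is

$$H(z)=-\sum_{i\in M}\big(z_i\ln z_i+(1-z_i)\ln(1-z_i)\big).$$

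We will complement the first $j$ variables for some $0\le j\le n'$. Accordingly, let $\alpha_i=-a_i$ for $i\le j$ and $\alpha_i=a_i$ for $i>j$, and call $\alpha\cdot x$ the *signed weight* of $x$. For any $d+1$ affinely independent binary points,

$$\Pr[\text{their signed weights lie in some interval of length }\varepsilon]\le(2\phi\varepsilon)^d.\tag{6}$$

To see this, choose a nonsingular $d\times d$ submatrix of their differences from the first point, and condition on the remaining weights. The determinant is a nonzero integer, so the $d$ weight differences have joint density at most $\phi^d$.

### 3.1 Binary Points with Nearly Equal Weights

Estimate (6) does not control affinely dependent points. The same obstacle arises in list decoding of random linear codes (Guruswami et al., 2011). We handle it with a Fourier argument in the manner of Halász (1977) and the base packing theorem of Edmonds (1965). That theorem states that a matrix of rank $r$ has $l$ disjoint column bases if and only if deleting any set $J$ of columns lowers the rank by at most $|J|/l$.

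Let $H_0=H(p\mathbf 1)\le2kL$ and $\Omega=\{x\in\mathbb B^M:x(M)\le(1+2L^{-2})pn'\}$.

**Proposition 6.** *W.h.p., the following holds for every $j$. If $X\subseteq\Omega$ has affine dimension below $n/2$ and its signed weights lie in an interval of length $e^{-H_0}$, then $|X|\le e^{3L^3}$.*

*Proof.* Let $g=2\lceil L^2\rceil$, and suppose $|X|>e^{3L^3}\ge(2n)^g$. An affine space of dimension $d$ contains at most $2^d$ binary points. We can therefore greedily choose $n$ points of $X$ such that any $g$ of them are affinely independent.

Let $\nu(Z)$ be the dimension of the space of affine dependencies of a set $Z$. The chosen points have $\nu\ge n/2-1\ge n/g$. Among their nonempty subsets, take a minimal $Z$ with $\nu(Z)\ge|Z|/g$, and write $s=|Z|$ and $r=\nu(Z)$. Then $s>g$, and minimality gives $r\le s/g+1\le2s/g$. Consequently,

$$r\ge s/g,\qquad s-r-1<n/2,\qquad\nu(J)\le2|J|/g\quad\text{for all }J\subseteq Z.\tag{7}$$

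It suffices to show that w.h.p. no $Z\subseteq\Omega$ satisfying (7) has its signed weights in an interval of length $e^{-H_0}$.

Let $G$ be an integer $r\times s$ matrix whose rows form a basis of the affine dependencies of $Z$. Deleting the columns in $J$ lowers its rank by $\nu(J)$. By (7) and Edmonds' theorem, $G$ has $g/2$ disjoint column bases.

Let $v\in\mathbb B^s$ have independent entries of mean $p$, and let $G_l$ denote column $l$ of $G$. Then

$$\Pr[Gv=0]\le\int_{[0,1]^r}\prod_{l=1}^s\big|1-p+pe^{2\pi\mathrm i\,G_l\cdot\xi}\big|\,d\xi\le\Big(\int_0^1\big|1-p+pe^{2\pi\mathrm it}\big|^{g/2}dt\Big)^r.$$

For the second inequality, discard the factors outside the bases and apply Hölder's inequality to the $g/2$ bases. Each basis is a nonsingular integer matrix and so preserves the uniform measure on the torus.

Since $gp\le1$, the last integrand is at most $1-\frac g4p(1-p)(1-\cos2\pi t)$. Hence $\Pr[Gv=0]\le e^{-gpr/5}\le e^{-ps/5}$.

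We now count the sets $Z$ with given $s$ and $r$. Sample an $s\times n'$ binary matrix with independent entries of mean $p$. If its rows form such a set, then the kernel of $G$ is spanned by $\mathbf 1$ and some $s-r-1$ columns of the sampled matrix. Choose these columns, in at most $n^s$ ways, and reveal them. They determine the kernel, which must also contain the remaining columns. At least $n/3$ columns remain, so the rows form such a set with probability at most $n^se^{-ks/15}$.

Each point of $\Omega$ occurs as a given row with probability at least $e^{-H_0-2k/L}$. By (6), the expected number of offending sets is at most

$$n^se^{-ks/15}\,e^{s(H_0+2k/L)}\,(2\phi e^{-H_0})^{s-r-1}\le e^{-ks/20}.$$

Here we used $(r+1)H_0\le(3s/g)\,2kL=o(ks)$. Summing over $s$, $r$ and $j$ completes the proof. □

### 3.2 Balanced Points

We use the following theorem of Beck (1983). If $v_1,\dots,v_l\in\mathbb R^3$ have Euclidean norm at most 1, then a sum $\sum_i\pm v_i$ with independent uniform signs has norm at most $\sqrt3$ with probability at least $c\,l^{-3/2}$.

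**Proposition 7.** *W.h.p., for every $j$, every $z\in D$ and every $\theta\in[\rho,2\rho]$, the point $(z,\theta\mathbf 1)\in\mathbb R^M\times\mathbb R^S$ is $e^{-H(z)}$-balanced with respect to $\alpha$.*

*Proof.* Let $\eta=2^{-J}$ with $n^{-3}/2<\eta\le n^{-3}$. A *grid pair* consists of a point $z'\in\eta\mathbb Z^M$ within $\ell_\infty$-distance $2\eta$ of $D$ and a vector $u'\in(\eta/n)\mathbb Z^M\cap[-1,1]^M$. There are $e^{O(nL)}$ grid pairs. For each of them, put $\varepsilon=e^{-H(z')-2L^2}$ and

$$X=\{x\in\Omega:\ u'\cdot(x-z')\ge0,\ |\alpha\cdot(x-z')|\le4,\ |\ln\mu_{z'}(x)+H(z')|\le4L\}.$$

Since $H_0-1\le H(z')\le4kL$, we have $e^{-m/24}\le\varepsilon\le e^{-H_0}$.

**Step 1: $X$ is large.** We round $z'$ one binary digit at a time, as in Lovász et al. (1986). For $l=J,\dots,1$, add $\pm2^{-l}$, with independent uniform signs, to each coordinate that is an odd multiple of $2^{-l}$. The final point $x$ has distribution $\mu_{z'}$.

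Let $\ell_i=\ln((1-z_i')/z_i')\in[0,L]$ and $v_i=\frac12(\alpha_i,1,\ell_i/L)$. At each stage, with conditional probability at least $cn^{-3/2}$, the signed sum of the $v_i$ has norm at most $\sqrt3$ and the signed sum of the $u_i'$ is nonnegative. This follows from Beck's theorem and the symmetry of reversing all signs.

If this happens at every stage, then $u'\cdot(x-z')\ge0$ and $\|\sum_i(x_i-z_i')v_i\|_2\le\sqrt3$. Since $\ln\mu_{z'}(x)+H(z')=-\ell\cdot(x-z')$, it follows that $x\in X$. Hence $\mu_{z'}(X)\ge e^{-O(L^2)}$, and so $|X|\ge e^{H(z')-O(L^2)}$.

**Step 2: The signed weights of $X$ are spread out.** The set $X$ lies in the deterministic set of points with $\mu_{z'}(x)\ge e^{-H(z')-4L}$, which has at most $e^{H(z')+4L}$ elements. Let $d=\lceil n/2\rceil$. By (6), some $d+1$ affinely independent points of this set have signed weights in an interval of length $\varepsilon$ with probability at most

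$$e^{(d+1)(H(z')+4L)}(2\phi\varepsilon)^d\le e^{-nL^2/2}.$$

So w.h.p. this happens for no $j$ and no grid pair. By Proposition 6, each interval of length $\varepsilon$ then contains the signed weights of at most $e^{3L^3}$ points of $X$. Therefore, the set

$$A=\bigcup_{x\in X}\big(\alpha\cdot(x-z')+[0,\varepsilon]\big)\subseteq[-5,5]$$

has measure at least $\varepsilon|X|e^{-3L^3}\ge e^{-L^4}$.

**Step 3: Items of $S$ reach every target.** Fix $j$, a grid pair, disjoint sets $U_1,U_2\subseteq S$ of size at least $m/12$, and a target $t\in\varepsilon\mathbb Z\cap[T-5,T+5]$. There are $e^{O(nL)}$ such choices.

Reveal the weights in $M\cup U_1$, and suppose that $vol(A)\ge e^{-L^4}$ and $U_1$ is mixing. Let $B$ consist of the points of $[T-10,T+10]$ at distance more than $\varepsilon$ from $A+a(R)$ for every $R\subseteq U_1$. Proposition 3 with $\Lambda=2L^4$ gives $vol(B)\le e^{-L^4}$.

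The weights in $U_2$ are independent of those revealed. Hence $t-a_i\in B$ for all $i\in U_2$ with probability at most $(\phi e^{-L^4})^{m/12}\le e^{-nL^2}$.

A union bound, Step 2 and Proposition 2(a) now give the following w.h.p. For every $j$, every grid pair, every $U\subseteq S$ with $|U|\ge m/5$, and every real $t\in[T-4,T+4]$, some $x\in X$ and $R\subseteq U$ satisfy

$$|\alpha\cdot(x-z')+a(R)-t|\le3\varepsilon.\tag{8}$$

**Step 4: Verification of (4).** Given $z$, $\theta$ and an objective vector, apply Proposition 5 to $\theta\mathbf 1$ on $S$. This is allowed because $c_1\rho m^2/n\ge c_1L^9\ge T$. We obtain $\tau$, $U$ and $x^S$ with $t_0=a\cdot(\theta\mathbf 1-x^S)\in[T-2,T+2]$. Write the whole objective as $\tau\alpha+u$.

The restriction of $u$ to $M$ is a nonnegative multiple of a vector $\bar u$ with $\|\bar u\|_1=1$. Choose a grid pair with $\|u'-\bar u\|_1\le\eta$ such that $z_i'-z_i$ lies in $[\eta,2\eta]$ when $\bar u_i\ge0$ and in $[-2\eta,-\eta]$ otherwise. Every $x\in X$ then satisfies

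$$\bar u\cdot(x-z)\ge\bar u\cdot(z'-z)+u'\cdot(x-z')-\eta\ge0.$$

Apply (8) with $t=t_0-\alpha\cdot(z'-z)\pm3\varepsilon$, using the plus sign exactly when $\tau\ge0$. Take $x$ on $M$, and $x^S$ with the items of $R$ added on $S$. This binary point satisfies (4), with $\alpha$ in place of $a$, to accuracy $6\varepsilon\le e^{-H(z)}$. □

### 3.3 Results

**Theorem 2.** *Let $1\le\kappa\le\frac12\mathbb E[a(N)]$ be deterministic, and let $b$ satisfy (5). W.h.p., the number $f$ of nontrivial facets of KP satisfies:*

*(a) $f\le(K\kappa)^n$;*

*(b) $f\ge(\kappa/L^{20})^{n/2}$.*

*Proof.* Put $x=y$ if $b=\kappa$, and $x=\mathbf 1-y$ otherwise. KP becomes $Q=Conv\{x\in\mathbb B^n:\sigma(x)\ge0\}$, where the slack $\sigma(x)$ is $\kappa-a\cdot x$ or $a\cdot x-\kappa$, respectively.

(a) We adapt the volume argument attributed to Bárány in Kortenkamp et al. (1997). If $b=\kappa$, the pyramids with apex 0 over the nontrivial facets have disjoint interiors, and each has volume at least $1/n!$. They lie in $\{x\ge0:a\cdot x\le\kappa\}$, so $f\le\kappa^n/\prod_ia_i$.

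In the other case, the facets read $w\cdot x\ge q$ with $q>0$. Those with support $C$ give distinct facets of the projection of $Q$ onto $\mathbb R^C$. This projection is also obtained by fixing the other variables at 1. Removing any item from a vertex of such a facet makes it infeasible, so the vertex has weight below $\kappa+1$.

The pyramids with apex 0 over these facets again have disjoint interiors. Hence there are at most $\prod_{i\in C}((\kappa+1)/a_i)$ of them. Summing over $C$ gives $f\le(\kappa+2)^n/\prod_ia_i$. In both cases, Proposition 2(c) proves (a).

(b) W.h.p. $N$ is a cover, so $f\ge1$. We may therefore assume $\kappa\ge L^{20}$ and the conclusions of Propositions 2 and 7. Let $Q_j$ and $\sigma_j$ be the polytope and the slack after complementing the first $j$ variables.

**Step 1: A lower bound on the slack.** For $z\in D$, let $\mu$ be the product distribution with mean $z$ on $M$ and mean $1/n$ on each item of $S$. Call $z$ *bad* for $j$ if some binary $x$ has $0\le\sigma_j(x)<n^{-5}\mu(x)$.

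Each $\sigma_j(x)$ either equals $\pm\kappa$ or has density at most $\phi$. Hence $z$ is bad with probability at most $\phi n^{-5}$. By Markov's inequality, w.h.p. the bad points occupy at most a fraction $1/(2n)$ of $D$ for every $j$.

Suppose that $z$ is not bad and that $v=(z,\theta\mathbf 1)\in Q_j$ with $\theta\le2\rho$. Write $v$ as a convex combination of feasible binary points. Since $\ln\mu(x)$ is affine in $x$, Jensen's inequality gives

$$\sigma_j(v)\ge n^{-5}e^{-H(z)-m\theta L-1}\ge e^{-H(z)-4L^{11}}.\tag{9}$$

**Step 2: Choice of $j$.** For $z\in D$, consider the weight

$$\sum_{i\le j}a_i(1-z_i)+\sum_{j<i\le n'}a_iz_i+\tfrac32\rho\,a(S).$$

It is below $\kappa$ at $j=0$ and increases by at most 1 with each increment of $j$. At $j=n'$, it is at least $(1-2p)a(M)$. This exceeds $\kappa$ w.h.p., by Chebyshev's inequality and $\mathbb E[a(N)]\ge n/(2\phi)$.

Hence each $z$ satisfies $|\sigma_j(z,\frac32\rho\mathbf 1)|\le1$ for some $j$. Fix a $j$ for which this holds on at least a fraction $1/n$ of $D$. Removing the bad points leaves a set $D'$ with $vol(D')\ge vol(D)/(2n)$.

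For $z\in D'$, consider the segment $\{(z,\theta\mathbf 1):\rho\le\theta\le2\rho\}$. By (2), $\rho\,a(S)\ge4$. So one end has slack at least 1 and belongs to $Q_j$ by Proposition 7, while the other end has negative slack. Let $v(z)$ be the point where the segment leaves $Q_j$. Choose a facet $F(z)$ that is binding at $v(z)$ and violated beyond it. This facet is nontrivial, because the segment lies in the open cube.

**Step 3: Each facet serves a small part of $D'$.** Suppose $F(z)=F(z')$, and let $z''=(z+z')/2$. The midpoint $v''$ of $v(z)$ and $v(z')$ lies on this facet, and the points just beyond it on the segment of $z''$ violate the facet. Proposition 7 therefore gives $\sigma_j(v'')\le e^{-H(z'')}$.

On the other hand, (9) and the inequality of arithmetic and geometric means give

$$\sigma_j(v'')\ge\exp\big(-\tfrac12(H(z)+H(z'))-4L^{11}\big).$$

Each summand of $H$ has second derivative at most $-1/(2p)$ on $[p,2p]$. Hence

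$$\frac{\|z-z'\|_2^2}{16p}\le H(z'')-\frac{H(z)+H(z')}2\le4L^{11}.$$

The points assigned to one facet thus lie in a ball of squared radius $64pL^{11}$, whose volume is at most $(KpL^{11}/n')^{n'/2}$. Since $vol(D)=(pL^{-2})^{n'}$, we obtain

$$f\ge\frac1{2n}\Big(\frac{c\kappa}{L^{18}}\Big)^{n'/2}\ge\frac{e^{-n}}{2n}\Big(\frac{c\kappa}{L^{18}}\Big)^{n/2}\ge\Big(\frac\kappa{L^{20}}\Big)^{n/2}.$$

The middle inequality uses $n^{m/2}\le e^n$. □

**Theorem 3.** *Let $L^{22}\le\kappa\le\frac12\mathbb E[a(N)]$ be deterministic, and let $b$ satisfy (5). W.h.p., KP has $\kappa^{\Theta(n)}$ nontrivial facets, and all but a fraction $(K/L)^n$ of them:*

*(a) have positive, pairwise distinct coefficients, and so belong to neither class in Remark 1;*

*(b) have level $q\ge\max_iw_i>\exp(\sqrt\kappa/L^{11})$;*

*(c) are violated by no point of $P$ by more than $\exp(-\sqrt\kappa/L^{11})$, when scaled as in Theorem 1.*

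*Proof.* The count follows from Theorem 2. Apply Theorem 1 with $h=\lfloor\sqrt\kappa/L^{11}\rfloor$. There are at most $(K\sqrt\kappa/L^{11})^n$ exceptional facets, out of at least $(\sqrt\kappa/L^{10})^n$. The others satisfy (a)–(c), because $n^h\ge\exp(\sqrt\kappa/L^{11})$. □

**Example 2.** Let the weights be uniform on $[0,1]$, and let $b=n/4$. W.h.p., KP has at least $n^{(1/2-o(1))n}$ facets. At most $2^{O(n)}$ of them are lifted CIs or have the form (1) with $q\le n^{100}$. Almost all have level at least $\exp(n^{1/2-o(1)})$. If instead $N$ has a constant surplus of at least 1, then w.h.p. KP has only $2^{O(n)}$ facets in total.

## 4 Conclusions

We compared the cover-based facets of KP with all of its facets, for independent weights with bounded densities. With high probability, lifted CIs and partition inequalities of polynomially bounded level give only $2^{O(n)}$ facets. When the capacity or surplus $\kappa$ is prescribed between $(\ln n)^{22}$ and half the expected total weight, the total is $\kappa^{\Theta(n)}$. In that range, extending qPCIs to any polynomial value of $q$ would still miss almost every facet. Almost every facet is also very shallow, so being facet-defining says little about the strength of a cut.

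Two gaps remain. For $\kappa=n^{\Omega(1)}$, our bounds place $\ln f/(n\ln\kappa)$ asymptotically between $1/2$ and 1, and we do not determine its value. We also do not determine the share of cover-based facets when $\kappa$ is bounded. Our results are asymptotic and make no claim about small integer instances such as those of Anand et al. (n.d.).

## References

Alon, N. and Roichman, Y. (1994). Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5(2):271–284.

Anand, G., Jayaswal, S., and Srirangacharyulu, B. (n.d.). Facets of the knapsack polytope from non-minimal covers. Preprint.

Balas, E. (1975). Facets of the knapsack polytope. *Mathematical Programming*, 8(1):146–164.

Balas, E. and Zemel, E. (1978). Facets of the knapsack polytope from minimal covers. *SIAM Journal on Applied Mathematics*, 34(1):119–148.

Bárány, I. and Pór, A. (2001). On 0-1 polytopes with many facets. *Advances in Mathematics*, 161(2):209–228.

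Beck, J. (1983). On a geometric problem of Erdős, Sárközy, and Szemerédi concerning vector sums. *European Journal of Combinatorics*, 4(1):1–10.

Beier, R. and Vöcking, B. (2004). Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 69(3):306–329.

Castillo, F. and Ferroni, L. (2026). Almost factorial many facets for 0/1-polytopes. arXiv:2608.27247.

Chen, R. and Zhu, H. (2022). The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311.

Dyer, M. E., Füredi, Z., and McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. *Random Structures & Algorithms*, 3(1):91–106.

Edmonds, J. (1965). Lehman's switching game and a theorem of Tutte and Nash-Williams. *Journal of Research of the National Bureau of Standards*, 69B:73–77.

Friedland, O. (2026). A log-free lower bound for the number of facets of 0/1-polytopes. arXiv:2608.17127.

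Gatzouras, D., Giannopoulos, A., and Markoulakis, N. (2005). Lower bound for the maximal number of facets of a 0/1 polytope. *Discrete & Computational Geometry*, 34(2):331–349.

Guruswami, V., Håstad, J., and Kopparty, S. (2011). On the list-decodability of random linear codes. *IEEE Transactions on Information Theory*, 57(2):718–725.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8:197–211.

Hojny, C., Gally, T., Habeck, O., Lüthen, H., Matter, F., Pfetsch, M. E., and Schmitt, A. (2020). Knapsack polytopes: a survey. *Annals of Operations Research*, 292:469–517.

Kortenkamp, U. H., Richter-Gebert, J., Sarangarajan, A., and Ziegler, G. M. (1997). Extremal properties of 0/1-polytopes. *Discrete & Computational Geometry*, 17(4):439–448.

Lovász, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2):151–160.

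Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12(1):51–62.

Padberg, M. W. (1980). (1, k)-configurations and facets for packing problems. *Mathematical Programming*, 18:94–99.

Pokutta, S. and Van Vyve, M. (2013). A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41(4):347–350.

Wolsey, L. A. (1975). Faces for a linear inequality in 0–1 variables. *Mathematical Programming*, 8(1):165–178.
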